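# Multiple Descent in Random Order: Which Generalization Curves Can Be Designed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization curve of minimum-norm linear regression can follow any pattern of ascents and descents if a designer chooses the order of the features. This paper determines how much of that freedom remains when the features are exchangeable, as they are in random feature models or after a shuffle. We prove that with $n$ samples and $d\ge n$ features, the risk divided by $\binom dn^2$ is completely monotone in $d$, for every data distribution. Conversely, $\binom dn$ times any completely monotone sequence is a limit of such curves. Two sharp results follow. An infinite pattern of ascents and descents is realizable if and only if the reciprocals of its turning points are summable. The largest possible number of prominent peaks between $2n$ and $N$ features has order $\sqrt n\log(N/n)$. The same complete monotonicity and peak count govern ordinary least squares as the sample size grows.

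## 1 Introduction

The test error of a model need not be a U-shaped function of its size. It can descend a second time beyond the interpolation threshold [2, 3, 15, 20], and further descents occur in structured models [1, 21]. Chen, Min, Belkin and Karbasi [7] showed that overparametrized linear regression can follow any prescribed finite pattern of ascents and descents. They also noted that such curves are rarely seen in practice, and left the explanation open.

Their construction tailors the law of each feature to its position in the list, and their Remark 4 observes that reordering the features changes the curve. In many models, however, position carries no information. The units of a random network are identically distributed, random feature selection favors no order, and training samples arrive i.i.d. This suggests three questions.

- Does this symmetry alone constrain the generalization curve?
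- Exactly which patterns of ascents and descents can still be designed?
- How many substantial peaks can a curve have?

We answer the first two exactly and the third up to a constant factor.

**Our Contribution.** We find a positivity property of least squares that holds for every matrix. Average the squared prediction error over all $m$-column submatrices of a matrix with $p\le m$ rows, and divide by $\binom mp^2$. The result is completely monotone in $m$ (Theorem 2). No assumption on rank, tails, noise or model specification is needed.

For exchangeable features, this property and a converse construction give the following inclusions on any finite range of $d\ge n$ (Theorem 6):
$$
\Big\{\tbinom dn c_d\Big\}\ \subseteq\ \overline{\{\text{finite generalization curves}\}}\ \subseteq\ \Big\{\tbinom dn^2 c_d\Big\},
$$
where $c$ ranges over completely monotone sequences. We do not determine the best exponent on the right, but the gap does not affect our two main conclusions.

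First, the design problem of [7] has an exact solution for random features. A pattern with set of turning points $T$ is realizable if and only if $\sum_{d\in T}1/d<\infty$ (Theorem 7). Some random feature model has a peak at every large square, and none has a peak at every large prime.

Second, the maximal number of peaks between $2n$ and $N$ features that stand a factor two above their valleys has order $\sqrt n\log(N/n)$. With a designed order it is about $(N-2n)/2$. By transposition, the sharp order for sample-wise peaks of ordinary least squares in dimension $d$ is $\sqrt d\log(N/d)$ (Theorem 1).

## 2 Related Work

**Multiple Descent.** The closest work is [7]. Curth et al. [8] also move peaks by changing the way parameters are added. For randomly selected or generated features, the risk has been computed for Gaussian data [3] and in high-dimensional limits [1, 20, 21]. Recent work derives additional peaks from zero patterns of the design [18] and from heterogeneous sources [22]. These papers analyze particular models, whereas we constrain all exchangeable models at finite size.

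**Distribution-Free Results and Non-monotonicity.** Mourtada [23] and Holzmüller [17] prove general lower bounds on the risk at each pair $(n,d)$. Loog, Viering and Mey [19] show that more data can hurt least squares, and [27] surveys the known shapes of learning curves. We know of no earlier distribution-free bound on how often these curves can oscillate.

**Determinants and Moment Sequences.** Our proofs combine several classical tools. Least squares is a volume-weighted average of basic solutions [4, 5], a fact that also underlies volume sampling [9]. Gaussian integrals make inverse powers of determinants completely monotone in continuous weights [26]. Functions of subsets have a Hoeffding decomposition [16], which we derive using up and down operators [12, 24]. The Beta laws in our converse were suggested by those of scenario optimization [6, 13]. Our use of Blaschke products follows the standard proof of the Müntz–Szász theorem [25, Chapter 15].

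## 3 Preliminaries and Problem Formulation

**Notation.** We write $[m]=\{1,\dots,m\}$ and $(m)_k=m(m-1)\cdots(m-k+1)$. Index intervals consist of integers. For a matrix $X$, its pseudoinverse is $X^+$, and $X_S$ consists of the columns indexed by $S$. The all-ones vector is $\mathbf 1$, and $C$ is an absolute constant.

**Completely Monotone Sequences.** Let $(\nabla c)_m=c_m-c_{m+1}$. A real sequence on an interval $I$ is *completely monotone* (CM) if $(\nabla^kc)_m\ge0$ whenever $k\ge0$ and $m,m+k\in I$. This class is closed under nonnegative combinations and pointwise limits. It is also closed under products, by iterating $\nabla(ab)_m=(\nabla a)_mb_m+a_{m+1}(\nabla b)_m$. Examples are $q^m$ for $0<q\le1$, $1/(m-j)$ on $m>j$, and $\binom{M-m}k$ on $m\le M$.

On $[m_0,M]$, Newton's interpolation formula writes a CM sequence as
$$
c_m=\sum_{k=0}^{M-m_0}w_k\binom{M-m}k,\qquad w_k=(\nabla^kc)_{M-k}\ge0. \tag{1}
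$$
On $[m_0,\infty)$, Hausdorff's theorem [11, Section VII.3] gives a finite positive measure $\mu$ such that
$$
c_m=\int_{[0,1]}q^{m-m_0}\,\mu(dq). \tag{2}
$$

For $I\subseteq[p,\infty)$ and $\alpha\in\{1,2\}$, let $\mathcal M_p^\alpha(I)$ be the set of real sequences $r$ for which $r_m/\binom mp^\alpha$ is CM on $I$. If $V_{p:m}$ is the $p$-th smallest of $m$ independent uniform variables on $(0,1)$, then
$$
\mathbb E\,g(V_{p:m})=p\binom mp\int_0^1g(s)\,s^{p-1}(1-s)^{m-p}\,ds. \tag{3}
$$
The measures $g(s)s^{p-1}ds$ with continuous $g\ge0$ are weakly dense among finite positive measures on the unit interval. By (2), every member of $\mathcal M_p^1([p,\infty))$ is therefore a pointwise limit of the Beta mixtures (3).

**Problem Setup.** Let $(x_1,y_1),\dots,(x_n,y_n)$ be training examples and $(x_0,y_0)$ a test example, with $x_i\in\mathbb R^D$ and $D\le\infty$. Let $A\in\mathbb R^{n\times d}$ hold the first $d$ features of the training examples, and let $y=(y_1,\dots,y_n)^\top$. The risk of $\hat\beta=A^+y$ is
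$$
L_{n,d}=\mathbb E\big(x_0[1{:}d]^\top\hat\beta-y_0\big)^2\in[0,\infty].
$$
The labels do not change with $d$. The expectation includes any randomness in the features.

The features are *exchangeable* if the joint law of $(x_i,y_i)_{i=0}^n$ is unchanged when one permutation of finitely many coordinates is applied to all the $x_i$. There are two main examples.

- In a *shuffled model*, $D<\infty$, the examples are drawn i.i.d., and the coordinates are then reordered by one independent uniform permutation.
- In a *random feature model*, $D=\infty$ and $x_{ij}=\phi(\xi_i,\omega_j)$. The pairs $(\xi_i,y_i)$ are i.i.d., and the $\omega_j$ are i.i.d. and independent of them.

**Turning Points and Prominent Peaks.** An index $m$ is a *turning point* of $r$ if $(r_m-r_{m-1})(r_{m+1}-r_m)<0$. We say that $r$ has $K$ *prominent peaks* in $I$ if $I$ contains indices $a_0<b_1<a_1<\dots<b_K<a_K$ with
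$$
0<r_{b_i}<\infty,\qquad \max(r_{a_{i-1}},r_{a_i})\le r_{b_i}/2 .
$$

## 4 Underparametrized Regime

We first fix $d$ and let $n\ge d$ grow. The tools introduced here are used again, transposed, in Section 5.

**Theorem 1** (Proof in Section 4.1). *Fix $d\ge1$, and let all examples be i.i.d. from a law $\mathcal D$ on $\mathbb R^d\times\mathbb R$.*

*(a) If $L_{n_0,d}<\infty$ for some $n_0\ge d$, then $(L_{n,d})_{n\ge n_0}\in\mathcal M_d^2([n_0,\infty))$. The reciprocals of its turning points are summable.*

*(b) For every $r\in\mathcal M_d^1([d,\infty))$, $N\ge d$ and $\delta>0$, some finitely supported $\mathcal D$ satisfies $|L_{n,d}-r_n|<\delta$ for all $n\in[d,N]$.*

*(c) For $N\ge4d$, the maximum over $\mathcal D$ of the number of prominent peaks in $[2d,N]$ lies between $\lfloor\frac1{14}\sqrt d\log\frac N{2d}\rfloor$ and $C\sqrt d\log\frac Nd$.*

The main tool is deterministic.

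**Theorem 2** (Proof in Appendix A.1). *Let $M\ge p\ge1$, $X\in\mathbb R^{p\times M}$, $a\in\mathbb R^p$, $u\in\mathbb R^M$ and $c\in\mathbb R$. Define*
$$
e(S)=u_S^\top X_S^+a-c,\qquad F_m=\binom Mm^{-1}\sum_{S\subseteq[M],\,|S|=m}e(S)^2 .
$$
*Then $F\in\mathcal M_p^2([p,M])$.*

The next lemma describes how sequences in the two classes can oscillate.

**Lemma 3** (Proof in Appendix A.2). *Let $p\ge1$ and $M\ge4p$.*

*(a) For $m_0\ge p$, the turning points of any $r\in\mathcal M_p^2([m_0,\infty))$ have summable reciprocals.*

*(b) For $m_0\ge2p$, any $r\in\mathcal M_p^2([m_0,M])$ has at most $C\sqrt p\log(M/p)$ prominent peaks.*

*(c) Some $r\in\mathcal M_p^1([p,\infty))$ has $\lfloor\frac1{14}\sqrt p\log\frac M{2p}\rfloor$ prominent peaks in $[2p,M]$, with $r_{b_i}\ge1$ and $r_{a_i}\le1/3$.*

For the converse, we make least squares compute an order statistic. Given real numbers $\gamma_j$ and $\varepsilon>0$, define for positive integers $t,j$
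$$
H_{t,j}=\varepsilon^j(1+\varepsilon^jt^j),\qquad u_j=\varepsilon^j\gamma_j. \tag{4}
$$

**Lemma 4** (Proof in Appendix A.3). *Let $\mathbf t$ and $\mathbf j$ be finite nonempty lists of positive integers, with $k$ and $k'$ distinct entries respectively. Let $j^*$ be the $\min(k,k')$-th smallest distinct entry of $\mathbf j$. Then $u_{\mathbf j}^\top(H_{\mathbf t,\mathbf j})^+\mathbf 1\to\gamma_{j^*}$ as $\varepsilon\to0$.*

One rare example then lets us choose the point at which the risk is measured, while keeping the training and test laws equal.

**Lemma 5** (Proof in Appendix A.4). *Let $P$ be a finitely supported law on $\mathbb R^d\times\mathbb R$, and let $v\in\mathbb R^d$. Let $P_\pi$ output $(\pi^{-1/2}v,0)$ with probability $\pi$, and otherwise output $\pi$ times a draw from $P$. As $\pi\to0$, the risk $L_{n,d}$ under $P_\pi$ tends to $\mathbb E(v^\top A^+y)^2$, where $(A,y)$ is an $n$-sample from $P$.*

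### 4.1 Proof of Theorem 1

(a) Fix $M\ge n_0$. Apply Theorem 2 with $X=[x_1,\dots,x_M]$, $a=x_0$, $u=(y_1,\dots,y_M)^\top$ and $c=y_0$. Then $e(S)$ is the test error after training on $S$, so $\mathbb EF_n=L_{n,d}$.

Since $F_n/\binom nd^2$ is nonincreasing, $F_n$ is integrable for $n\ge n_0$. We may therefore take expectations in each inequality defining complete monotonicity. As $M$ is arbitrary, the first claim follows. Lemma 3(a) gives the second.

(b) Choose a continuous $g\ge0$ for which (3), with $p=d$, is within $\delta/2$ of $r$ on $[d,N]$. Put $\gamma_j=\sqrt{g(j/J)}$ for $j\in[J]$. Let $P$ be uniform on the $J$ examples $((H_{t,j})_{t\le d},u_j)$, and let $v=\mathbf 1$. If $\mathbf j$ lists the training indices, then
$$
v^\top A^+y=u_{\mathbf j}^\top(H_{[d],\mathbf j})^+\mathbf 1 .
$$
By Lemmas 5 and 4, letting $\pi\to0$ and then $\varepsilon\to0$ gives $L_{n,d}\to\mathbb E\,g(j^*/J)$. As $J\to\infty$, repeated indices have vanishing probability, and this tends to $\mathbb E\,g(V_{d:n})$. Only finitely many $n$ are involved, so one choice of parameters serves them all.

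(c) A curve with prominent peaks is finite at $a_0$. The upper bound follows from part (a) and Lemma 3(b). For the lower bound, apply part (b) with $\delta=1/9$ to the sequence of Lemma 3(c). ∎

**Remark 1.** The proof of (a) allows any test example independent of the training data. It thus covers distribution shift, and it covers the excess risk on replacing $y_0$ by the best linear prediction.

## 5 Overparametrized Regime

We now fix $n\ge1$, let $d\ge n$ grow, and write $L_d=L_{n,d}$.

**Theorem 6** (Overparametrized regime, shape of the curve).

*(a) Suppose the features are exchangeable and $L_{d_0}<\infty$ for some $d_0\ge n$. Then $L_d$ is finite and $L_d/\binom dn^2$ is completely monotone on $d_0\le d\le D$.*

*(b) Let $N\ge n$ and $\delta>0$. Every $r\in\mathcal M_n^1([n,N])$ is within $\delta$ on $[n,N]$ of the curve of a shuffled model with $D=N$. If $r\in\mathcal M_n^1([n,\infty))$, a random feature model can be used instead.*

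*(c) Let $4n\le N\le D$ with $N$ finite. With exchangeable features, $L$ has at most $C\sqrt n\log\frac Nn$ prominent peaks in $[2n,N]$. For every $N\ge4n$, there are shuffled models and random feature models with at least $\lfloor\frac1{14}\sqrt n\log\frac N{2n}\rfloor$ such peaks.*

*Proof.* (a) For finite $M\le D$, apply Theorem 2 with $X=(x_{ij})_{i\in[n],j\in[M]}$, $a=y$, $u=x_0[1{:}M]$ and $c=y_0$. Now $e(S)$ is the test error obtained with the features in $S$. Exchangeability gives $\mathbb EF_d=L_d$, and we conclude as in Theorem 1(a).

(b) Let $P$ be uniform on the $Q$ examples $((H_{t,j})_{j\le J},1)$ with $t\in[Q]$, and let $v=(u_j)_{j\le J}$. Draw the data from $P_\pi$, and reveal the features listed in an independent random list $\mathbf j\in[J]^d$. Apply Lemmas 5 and 4 to each of the finitely many lists. Letting $\pi\to0$, then $\varepsilon\to0$, then $Q\to\infty$, we obtain
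$$
L_d\to\mathbb E\gamma_{j^*}^2, \tag{5}
$$
where $j^*$ is computed with $k=n$. The last limit uses that the $n$ training indices are distinct with probability tending to one.

For a random feature model, draw the entries of $\mathbf j$ independently and uniformly, and finish as in Theorem 1(b).

For a shuffled model, take $J=N$, and let $\mathbf j$ be the first $d$ entries of a uniform permutation. For $0\le l\le N-n$,
$$
\mathbb P(j^*=n+l)=\frac{\binom{n+l-1}{n-1}\binom{N-n-l}{d-n}}{\binom Nd}
=\frac{\binom{n+l-1}{n-1}}{\binom Nn\binom{N-n}l}\cdot\binom dn\binom{N-d}l .
$$
The last fraction is positive and does not depend on $d$. By (1), we can choose the $\gamma_{n+l}^2$ so that the limit in (5) equals $r_d$ for all $d\in[n,N]$.

(c) Combine (a), (b) and Lemma 3, as in Theorem 1(c). ∎

**Remark 2** (The order matters). Reveal the features (4) in the order $N,N-1,\dots,1$. Then $j^*=N-d+n$, so the limit in (5) is an arbitrary nonnegative sequence. The curve can thus have $\lfloor(N-2n)/2\rfloor$ prominent peaks in $[2n,N]$. Shuffling these same features leaves $O(\sqrt n\log(N/n))$.

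We next determine exactly which infinite patterns can be designed.

**Theorem 7** (Overparametrized regime, patterns). *Let $\Delta_{n+1},\Delta_{n+2},\ldots\in\{\uparrow,\downarrow\}$, and let $T=\{d\ge n+2:\Delta_{d-1}\ne\Delta_d\}$. Say that a model realizes $\Delta$ if, for every $d>n$, the risk $L_d$ is finite and*
$$
L_{d+1}\begin{cases}>L_d&\text{if }\Delta_d={\uparrow},\\<L_d&\text{if }\Delta_d={\downarrow}.\end{cases}
$$
*The following are equivalent.*

*(i) Some model with exchangeable features realizes $\Delta$.*

*(ii) Some random feature model, which interpolates almost surely for every $d>n$, realizes $\Delta$.*

*(iii) $\sum_{d\in T}1/d<\infty$.*

Theorem 6(b) does not suffice here, because infinitely many small increments must all have the correct sign. We use two further lemmas. The first builds a target curve whose increments are not exponentially small. The second realizes that curve to any subexponential accuracy. In both, $\tau_1,\tau_2,\dots$ are independent standard exponential variables.

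**Lemma 8** (Proof in Appendix B.1). *Assume (iii). There is a bounded continuous $g:(0,\infty)\to[1,\infty)$ with the following property. For $r_d=\mathbb E\,g(\min_{j\le d}\tau_j)$, the increments $G_d=r_{d+1}-r_d$ are nonzero for $d\ge1$, have the sign prescribed by $\Delta_d$ for $d>n$, and satisfy $|G_d|\ge e^{-o(d)}$.*

**Lemma 9** (Proof in Appendix B.2). *Let $g$ and $r$ be as above, and let $\epsilon_d>0$ satisfy $\epsilon_d\ge e^{-o(d)}$. Put $\zeta_j=\eta_j\sqrt{g(\tau_j)}$, where the $\eta_j$ are i.i.d. uniform on $(-\sqrt3,\sqrt3)$ and independent of the $\tau_j$. There is a continuous $W:(0,\infty)\to(0,\infty)$ such that*
$$
\bar\zeta_d=\frac{\sum_{j\le d}W(\tau_j)\zeta_j}{\sum_{j\le d}W(\tau_j)}
\quad\text{satisfies}\quad
\big|\mathbb E\bar\zeta_d^{\,2}-r_d\big|<\epsilon_d\quad\text{for all }d\ge2 .
$$

*Proof of Theorem 7.* Clearly (ii) implies (i). Theorem 6(a) and Lemma 3(a) show that (i) implies (iii).

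Assume (iii). Take $g$ from Lemma 8, and take $W$ from Lemma 9 with $\epsilon_d=\frac12\min(|G_{d-1}|,|G_d|)$. Let the input $\xi$ be uniform on $\{0,1\}$, with label $\xi$. For $\omega=(\tau,\eta)$, define
$$
\phi(1,\omega)=\sqrt{W(\tau)},\qquad \phi(0,\omega)=\sqrt{W(\tau)}\;\eta\sqrt{g(\tau)} .
$$
For $d\ge2$ the two feature vectors are almost surely linearly independent, so the model interpolates.

If both inputs occur in training, the test error is zero. If only $0$ occurs, the predictor is zero. If only $1$ occurs, the prediction at $0$ is $\bar\zeta_d$. Hence
$$
L_d=2^{-n-1}\big(1+\mathbb E\bar\zeta_d^{\,2}\big).
$$
It follows that $|2^{n+1}(L_{d+1}-L_d)-G_d|<\epsilon_d+\epsilon_{d+1}\le|G_d|$, so $L_{d+1}-L_d$ has the sign of $G_d$. ∎

## 6 Conclusion

Exchangeability alone restricts the generalization curve of least squares. When the longer side of the design matrix grows by exchangeable rows or columns, the normalized risk is completely monotone. This identifies the realizable patterns of random feature models and gives the sharp order of the number of prominent peaks in both regimes. It also partly explains the observation of [7]: multiple descent survives a random order, but large oscillations at every step do not.

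The results concern expected squared error without a ridge penalty. The constructions use widely separated scales, and bounded random features may allow fewer infinite patterns. We leave open whether the exponent $2$ in Theorem 2 can be lowered to $1$. If it can, $\mathcal M_n^1([n,N])$ is exactly the closure of the set of finite exchangeable curves.

## A Proofs for Underparametrized Regime

### A.1 Proof of Theorem 2

For $B\subseteq[M]$, let $v_B=\det(X_B^\top X_B)$, with $v_\emptyset=1$ and $e(\emptyset)=-c$. Define
$$
Z_r(S)=\sum_{B\subseteq S,\,|B|=r}v_B,\qquad N_r(S)=\sum_{B\subseteq S,\,|B|=r}v_B\,e(B).
$$

**Step 1: the volume formula.** If $X_S$ has rank $r$, then [4, 5]
$$
e(S)=N_r(S)/Z_r(S). \tag{6}
$$
We recall the argument. The case $r=0$ is immediate. Otherwise, project $a$ onto the column space of $X_S$ and use orthonormal coordinates there, so that $X_S$ has $r$ independent rows. Evaluate $\det((X_S+au_S^\top)X_S^\top)$ first by the matrix determinant lemma and then by the Cauchy–Binet formula. This gives
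$$
Z_r(S)\,(1+u_S^\top X_S^+a)=\sum_{B\subseteq S,\,|B|=r}v_B\,(1+u_B^\top X_B^+a),
$$
which is equivalent to (6).

**Step 2: the denominator as a probability.** For $\lambda>0$ we have $\det(I+X_SX_S^\top/\lambda)=\sum_r\lambda^{-r}Z_r(S)$. Both $Z_r(S)$ and $N_r(S)$ vanish when $r$ exceeds the rank of $X_S$. Therefore (6) implies
$$
e(S)^2=\lim_{\lambda\to0}\ \sum_{r=0}^p\lambda^{-2r}N_r(S)^2\,\det(I+X_SX_S^\top/\lambda)^{-2}. \tag{7}
$$
Let $\Gamma\in\mathbb R^{p\times4}$ have independent standard normal entries. Given $\Gamma$, put each $j\in[M]$ into a random set $R$ independently, with probability $\exp(-\|\Gamma^\top X_j\|^2/(2\lambda))$. Gaussian integration over each of the four columns of $\Gamma$ gives
$$
\mathbb P(S\subseteq R)=\mathbb E\exp\Big(-\frac{\operatorname{tr}(\Gamma^\top X_SX_S^\top\Gamma)}{2\lambda}\Big)=\det(I+X_SX_S^\top/\lambda)^{-2}.
$$
Substitute this into (7) and average over $S$. All sums are finite. It therefore suffices to show, for fixed $R\subseteq[M]$ and $r\le p$, that
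$$
\binom mp^{-2}\binom Mm^{-1}\sum_{S\subseteq R,\,|S|=m}N_r(S)^2 \tag{8}
$$
is CM on $[p,M]$.

**Step 3: decomposing the numerator.** Let $s=|R|$. Let $E_m$ be the Euclidean space of real functions on the $m$-subsets of $R$. Define $U:E_m\to E_{m+1}$ by $(Uh)(S)=\sum_{j\in S}h(S\setminus\{j\})$. Direct counting gives $U^*U-UU^*=(s-2m)I$ on $E_m$.

Let $h\in E_r$ be given by $h(B)=v_Be(B)$. Splitting repeatedly along $E_i=\ker U^*\oplus UE_{i-1}$, we can write
$$
h=\sum_{i=0}^r\frac{U^{r-i}h_i}{(r-i)!},\qquad h_i\in E_i,\quad U^*h_i=0.
$$
By induction, the commutation relation gives $U^*U^kh_i=k(s-2i-k+1)U^{k-1}h_i$. This has three consequences. We have $h_i=0$ if $2i>s$, because $\|Uh_i\|^2=(s-2i)\|h_i\|^2$. The vectors $U^{m-i}h_i$ are mutually orthogonal. Finally, $\|U^kh_i/k!\|^2=\binom{s-2i}k\|h_i\|^2$.

On $m$-subsets of $R$,
$$
N_r=\frac{U^{m-r}h}{(m-r)!}=\sum_i\binom{m-i}{r-i}\frac{U^{m-i}h_i}{(m-i)!}.
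$$
Consequently
$$
\sum_{S\subseteq R,\,|S|=m}N_r(S)^2=\sum_{i\le\min(r,s/2)}\|h_i\|^2\binom{m-i}{r-i}^2\binom{s-2i}{m-i},
$$
where both sides vanish for $m>s$.

**Step 4: each term is completely monotone.** Put $k=M-s+i$. We use the identities
$$
\binom{m-i}{r-i}=\frac{(m)_r}{(m)_i\,(r-i)!},\qquad
\binom Mm=\binom{M-i}{m-i}\frac{(M)_i}{(m)_i},\qquad
\frac{\binom{s-2i}{m-i}}{\binom{M-i}{m-i}}=\frac{\binom{M-m}k}{\binom{M-i}k}.
$$
They show that the $i$-th term of (8) is a nonnegative constant times
$$
\Big(\frac{(m)_r}{(m)_p}\Big)^2\cdot\frac1{(m)_i}\cdot\binom{M-m}k .
$$
The first two factors are products of sequences $1/(m-j)$ with $0\le j<p$. All three factors are thus CM on $[p,M]$, and so is their product. ∎

### A.2 Proof of Lemma 3

In (a) and (b), write $c_m=r_m/\binom mp^2$.

**(a)** By (2), for $m>m_0$ we have $r_{m+1}-r_m=\binom mp^2\Phi(m)$, where
$$
\Phi(z)=\int_{(0,1]}q^{z-m_0}\Big[q\Big(\frac{z+1}{z+1-p}\Big)^2-1\Big]\mu(dq).
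$$
This function is bounded and analytic on $\operatorname{Re}z>m_0$, and it is real on the real axis. If $\Phi\equiv0$, there are no turning points. Otherwise each turning point $m\ge m_0+2$ gives a zero of $\Phi$ strictly between $m-1$ and $m$.

The zeros $w_k$ of a nonzero bounded analytic function on $\operatorname{Re}w>0$ satisfy the Blaschke condition $\sum_k\operatorname{Re}w_k/(1+|w_k|^2)<\infty$ [10, 14]. Taking $w=z-m_0$ proves the claim.

**(b)** Consider one prominent peak, and move its index $b$ to a maximizer of $r$ between its two valleys. Then $r_b\ge r_{b-1}$, and hence
$$
\rho:=c_b/c_{b-1}\ \ge\ \rho_0:=(1-p/b)^2\ \ge\ 1/4.
$$
Let $\ell=M-b+1$. With the weights from (1), let $\kappa$ be a random integer with $\mathbb P(\kappa=k)\propto w_k\binom\ell k$. For $0\le j<\ell$,
$$
\frac{c_{b+j}}{c_{b-1}}=\mathbb E\prod_{i=0}^j\Big(1-\frac\kappa{\ell-i}\Big)_+ .
$$
In particular, $\mathbb E\kappa=\ell(1-\rho)$.

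The product is convex in $\kappa$, since its factors are nonnegative, nonincreasing and convex. Apply Jensen's inequality and cancel the factor with $i=0$. For $j\le\ell/2$ this gives
$$
\frac{c_{b+j}}{c_b}\ge\prod_{i=1}^j\Big(\rho_0-\frac{(1-\rho_0)\,i}{\ell-i}\Big)_+\ge\rho_0^{\,j}\prod_{i=1}^j\Big(1-\frac{16pi}{b\ell}\Big)_+ .
$$
Moreover,
$$
\rho_0\,\frac{\binom{b+i}p^2}{\binom{b+i-1}p^2}=\Big(1-\frac{pi}{b(b+i-p)}\Big)^2\ge1-\frac{4pi}{b^2}.
$$
Multiplying, and using $\prod_i(1-t_i)_+\ge1-\sum_it_i$ for $t_i\ge0$, we obtain
$$
\frac{r_{b+j}}{r_b}\ge1-\frac{20pj^2}{b\min(b,\ell)}\qquad(j\le\ell/2).
$$
The curve must halve before the next peak. The distance to that peak is therefore at least
$$
\min\Big\{\frac\ell2,\ \sqrt{\frac{b\min(b,\ell)}{40p}}\Big\}.
$$

We count the peaks in three groups.

- If $b\le\ell$, the next peak index is at least $b(1+(40p)^{-1/2})$. There are $O(\sqrt p\log(M/p))$ such peaks.
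- If $b>\ell\ge M/(20p)$, then $b>M/2$, and $\sqrt\ell$ falls by at least $\sqrt{M/(320p)}$ at the next peak. There are $O(\sqrt p)$ such peaks.
- If $b>\ell$ and $\ell<M/(20p)$, then $\ell$ at least halves at the next peak. There are $O(\log(M/p))$ such peaks.

**(c)** Let $K=\lfloor\frac1{14}\sqrt p\log\frac M{2p}\rfloor$. Put $t_0=2p$ and $t_{k+1}=\lceil e^{6/\sqrt p}t_k\rceil\le e^{7/\sqrt p}t_k$, so that $t_{2K}\le M$. Set $a_i=t_{2i}$ and $b_i=t_{2i-1}$. With $\theta(t)=\sum_{j=0}^{p-1}\log(t-j)$, define
$$
r_m=\sum_{i=1}^K\exp\big(\theta(m)-\theta(b_i)-\theta'(b_i)(m-b_i)\big).
$$
Since $\theta'>0$, the sequence $r_m/\binom mp$ is a positive combination of decaying exponentials. Thus $r\in\mathcal M_p^1([p,\infty))$. Also $r_{b_i}\ge1$.

The function $\theta(t)-p\log t$ is concave. With $z=\log(m/b_i)$, the $i$-th exponent is therefore at most
$$
-p(e^z-1-z)\le-\tfrac p3\min(z^2,|z|).
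$$
At $m=a_l$ we have $|z|\ge6k/\sqrt p$, where $k=|2l-2i+1|$, so the exponent is at most $-2k$. Each odd $k$ occurs at most twice. Hence $r_{a_l}\le2e^{-2}/(1-e^{-4})<1/3$. ∎

### A.3 Proof of Lemma 4

Write $H=H_{\mathbf t,\mathbf j}$, and let $j_1<\dots<j_{k'}$ be the distinct entries of $\mathbf j$. Let $\chi_j=(t^j)_{t\in\mathbf t}$, so that $\chi_0=\mathbf 1$. These vectors lie in a $k$-dimensional space. By Descartes' rule of signs, any $k$ of them are linearly independent.

For a coefficient vector $w$, let $z_j$ be $\varepsilon^j$ times the sum of its entries over all copies of column $j$. Then $u_{\mathbf j}^\top w=\sum_j\gamma_jz_j$, and
$$
Hw-\mathbf 1=\Big(\sum_jz_j-1\Big)\mathbf 1+\sum_jz_j\varepsilon^j\chi_j. \tag{9}
$$
It suffices to show that $w=H^+\mathbf 1$ satisfies $\sum_jz_j\to1$ and $z_j\to0$ for $j\ne j^*$.

Suppose first that $k'<k$, so that $j^*$ is the largest index. Using column $j^*$ alone gives a residual of size $O(\varepsilon^{j^*})$, and the least squares residual is no larger. The vectors $\mathbf 1,\chi_{j_1},\dots,\chi_{j_{k'}}$ are independent. Thus (9) gives $\sum_jz_j\to1$ and $z_j=O(\varepsilon^{j^*-j})$, as required.

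Suppose now that $k'\ge k$. Write $\chi_{j^*}=\alpha_0\mathbf 1+\sum_{l=1}^{k-1}\alpha_l\chi_{j_l}$. The choice $z_{j^*}=1$ and $z_{j_l}=-\alpha_l\varepsilon^{j^*-j_l}$, with all other $z_j=0$, gives $Hw=(1+O(\varepsilon))\mathbf 1$. After rescaling, we have an interpolant of norm $O(\varepsilon^{-j^*})$.

The minimum-norm interpolant therefore satisfies $z_j=O(\varepsilon^{j-j^*})$ for $j\ge j^*$. These indices contribute $O(\varepsilon^{j^*})$ to the last sum in (9), and the left side of (9) is zero. Independence of $\mathbf 1,\chi_{j_1},\dots,\chi_{j_{k-1}}$ now gives $\sum_jz_j\to1$ and $z_j=O(\varepsilon^{j^*-j})$ for $j<j^*$. ∎

### A.4 Proof of Lemma 5

Apply (6) to the transposed design, with $c=0$ and arbitrary $a$. It shows that $\hat\beta$ is a convex combination of the minimum-norm solutions of linearly independent subsets of the training equations. Rescaling equations does not change those solutions. There are finitely many of them, so $\hat\beta$ is bounded uniformly in $\pi$ and in the sample.

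The test points drawn from $P$ thus contribute $O(\pi^2)$ to the risk, and the rare point contributes $\mathbb E(v^\top\hat\beta)^2$. With probability at least $1-n\pi$, the rare point is absent from the training set. Conditionally on this event, $\hat\beta$ has the same law as under $P$. Boundedness of $\hat\beta$ gives the limit. ∎

## B Proofs for Overparametrized Regime

### B.1 Proof of Lemma 8

Define
$$
G(z)=\pm\frac1{(z+2)^3}\prod_{t\in T}\frac{t-\frac12-z}{t+\frac32+z}.
$$
By (iii), the product converges locally uniformly on $\operatorname{Re}z>-2$ and vanishes only at the points $t-\frac12$. Each factor has modulus at most one on $\operatorname{Re}z\ge-1$. The signs of $G(d-1)$ and $G(d)$ differ exactly when $d\in T$. Choose the leading sign so that $G(n+1)$ agrees with $\Delta_{n+1}$. Then $G(d)$ agrees with $\Delta_d$ for every $d>n$.

**Size of $G(d)$.** For $d\ge2$, the factors with $t>2d$ contribute to $-\log|G(d)|$ at most
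$$
\sum_{t\in T,\,t>2d}\log\Big(1+\frac{2d+2}{t-d-\frac12}\Big)\le4(d+1)\sum_{t\in T,\,t>2d}\frac1t=o(d).
$$
By (iii), the number $k$ of remaining factors is $o(d)$. Their denominators are at most $4d$. The absolute values of their numerators lie in $\{\frac12,\frac32,\dots\}$, with each value occurring at most twice, so their product is at least $k!/4^k$. These factors contribute at most $k\log(16ed/k)=o(d)$, read as zero if $k=0$. Hence $|G(d)|\ge e^{-o(d)}$.

**Construction of $g$.** Put
$$
h(s)=\frac1{2\pi}\int_{\mathbb R}G(-1+i\nu)\,e^{i\nu s}\,d\nu .
$$
Since $|G(-1+i\nu)|\le(1+\nu^2)^{-3/2}$, the function $h$ is bounded and Lipschitz. It is real because $G(\bar z)=\overline{G(z)}$. Closing the contour to the right gives $h(0)=0$. Fubini's theorem and Cauchy's formula give
$$
G(z)=\int_0^\infty e^{-(z+1)s}h(s)\,ds\qquad(\operatorname{Re}z>-1).
$$

The function $\sigma(s)=h(s)/(e^s-1)$ is therefore integrable on $(0,\infty)$. Set
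$$
g(s)=1+\|\sigma\|_1+\int_s^\infty\sigma(s')\,ds',
$$
which is continuous, bounded and at least one. The minimum of $\tau_1,\dots,\tau_d$ is exponential with rate $d$, so
$$
r_d=1+\|\sigma\|_1+\int_0^\infty\sigma(s)(1-e^{-ds})\,ds .
$$
Thus $r_{d+1}-r_d=\int_0^\infty h(s)e^{-(d+1)s}\,ds=G(d)$. ∎

### B.2 Proof of Lemma 9

Let $B=\sup g$, and define
$$
\Lambda(s)=\sup_{d\ge2}\frac{25Bd^3e^{-(d-1)s/2}}{\epsilon_d},\qquad W(s)=\exp\Big(-\int_1^s\Lambda(s')\,ds'\Big).
$$
The assumption on $\epsilon_d$ makes $\Lambda(s)$ finite for every $s>0$. It is positive and nonincreasing. So $W$ is positive, continuous and decreasing, and
$$
W(s')/W(s)\le e^{-(s'-s)\Lambda(s')}\qquad(s<s').
$$

Let $\tau_{(1)}<\tau_{(2)}$ be the two smallest of $\tau_1,\dots,\tau_d$, and let $\zeta_{(1)}$ be the variable $\zeta_j$ attached to $\tau_{(1)}$. Then $\mathbb E\zeta_{(1)}^2=r_d$. Since $\zeta_j^2\le3B$ for all $j$,
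$$
\big|\bar\zeta_d^{\,2}-\zeta_{(1)}^2\big|\le12Bd\,\frac{W(\tau_{(2)})}{W(\tau_{(1)})}.
$$
The joint density of $(\tau_{(1)},\tau_{(2)})$ at $s<s'$ is $d(d-1)e^{-s-(d-1)s'}\le d^2e^{-(d-1)s'}$. Integrating first over $s$, we conclude that
$$
\big|\mathbb E\bar\zeta_d^{\,2}-r_d\big|
\le12Bd^3\int_0^\infty\frac{e^{-(d-1)s'}}{\Lambda(s')}\,ds'
\le\frac{12\,\epsilon_d}{25}\int_0^\infty e^{-(d-1)s'/2}\,ds'<\epsilon_d .
$$
∎
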